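# The Provable Benefits of Reward Memory for Unsupervised Data Sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

Unsupervised data sharing fits a reward model to a few labeled transitions and passes it to a planner that has abundant reward-free data. We ask how many labels are wasted by passing only a reward model. Consider $d$-dimensional linear rewards and effective horizon $H$, and let $k=\min\{d,H\}$. A learner that knows the dynamics needs $O(dH^2/\varepsilon^2)$ labels. We show that the best Markov reward model needs $\Theta(k)$ times this number. A reward model that reads the last $H$ steps lowers the factor to $\Theta(\log^2 k)$, and no amount of memory lowers it further. We determine the factor up to constants for every memory length in between. The factor $k$ persists in linear MDPs, even when the reward learner also sees many unlabeled transitions. Thus the best reward model is not Markov, although the true reward is.

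## 1 Introduction

Reward labels are expensive in offline reinforcement learning (RL), while reward-free transitions are often cheap. Provable Data Sharing (PDS; Hu et al., 2023) exploits this by fitting a reward to the labels, subtracting an uncertainty penalty, and running offline RL on the relabeled data. The approach is modular, since a penalized reward can be fitted once and reused with any planner.

Hu et al. observe that the problem turns into a linear bandit when unlabeled data is unlimited. In that limit their bound asks for $\tilde O(d^2H^2/\varepsilon^2)$ labels, whereas a learner holding both the labels and the dynamics needs only $O(dH^2/\varepsilon^2)$. In a modular pipeline no component holds both. The reward learner lacks the dynamics, and the planner sees the labels only through the reward model. We therefore ask:

> *What does it cost to pass the labels through a reward model, and which reward model costs least?*

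The answer depends on the model's memory $\ell$, the number of recent steps it reads. We propose Block Data Sharing (BDS), which penalizes the uncertainty of a block of steps as a whole. The analysis rests on a detail of the coverage coefficient of Hu et al.: it is required to hold from *every* start state. This forces the features along an optimal trajectory to cancel over time, and a per-step penalty cannot see the cancellation.

Our main contribution is the minimax rate for every $\ell$, up to absolute constants, once $d$ exceeds an absolute constant. BDS attains it (Theorem 4.3), and no reward learner improves even its logarithmic factor (Theorem 4.4). These two results allow arbitrary dynamics. A second lower bound (Theorem 4.5) shows that the gap between Markov and long-memory models survives in linear MDPs.

## 2 Related Work

**Data sharing.** Yu et al. (2022) assign zero reward to unlabeled data, and Hu et al. (2023) assign a pessimistic estimate. Lai et al. (2025), Zhu et al. (2025) and Zhang et al. (2026) develop the latter approach, all with per-step penalties. Li et al. (2023) train the reward jointly with a critic, which gives up modularity.

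**Forms of pessimism.** Per-step penalties (Jin et al., 2021) pay for the expected norm of the features. Policy-level pessimism (Zanette et al., 2021) pays only for the norm of their expectation. Li et al. (2022), the closest work to our question, note for contextual bandits that the looser per-step guarantee holds for all test distributions at once. We determine the price of this kind of uniformity in MDPs.

**Non-Markov rewards.** Confidence widths for feature sums appear in online RL when the feedback itself concerns trajectories or segments (Chatterji et al., 2021; Liu et al., 2026). BDS borrows this form of width, although our labels are per step. Abel et al. (2021) study which tasks Markov rewards can express. Our obstruction is statistical.

**Tools.** The doubling argument in Lemma 4.2 follows a classical pattern (Maxwell and Woodroofe, 2000; Peligrad and Utev, 2005). Coverage from every state is a matrix Carleson condition, for which logarithmic growth in the dimension is known (Nazarov et al., 2002; Goldberg, 2002). The harmonically weighted vectors in Appendix B adapt the example of Nazarov et al. (1997). We claim neither those vectors nor their second-moment estimate as new.

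## 3 Preliminaries

### 3.1 Linear Rewards and Linear MDPs

We consider finite MDPs with discount $\gamma\in[1/2,1)$, in which the available actions may depend on the state. Write $H=1/(1-\gamma)$ and $k=\min\{d,H\}$. The mean reward is $r(s,a)=\phi(s,a)^\top\theta^\star\in[0,1]$, where $\phi$ is known, $\|\phi\|\le1$ and $\|\theta^\star\|\le\sqrt d$. We write $\phi_t=\phi(s_t,a_t)$.

The MDP is *linear* if also $P(s'|s,a)=\phi(s,a)^\top\mu(s')$, with $\|\sum_{s}V(s)\mu(s)\|\le\sqrt d\,\|V\|_\infty$ for all $V$. Hu et al. state the stronger normalization $\sum_s\|\mu(s)\|\le\sqrt d$. Our hard linear MDPs satisfy that one too when $d\ge H^2$.

### 3.2 Data and Coverage

The labeled dataset $\mathcal D_0$ consists of fixed pairs $(s_\tau,a_\tau)$, each with an independent next state and an independent label $r_\tau\in[0,1]$ of mean $r(s_\tau,a_\tau)$. An unlabeled dataset $\mathcal D_1$ omits the labels. Each instance comes with a deterministic stationary optimal policy $\pi^*$. Let
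$$\Sigma_s=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb E_{\pi^*}[\phi_t\phi_t^\top\mid s_0=s].$$

**Definition 3.1.** A dataset has *effective size* at least $n$ if $\sum_\tau\phi(s_\tau,a_\tau)\phi(s_\tau,a_\tau)^\top\succeq n\Sigma_s$ for every state $s$.

In the notation of Hu et al., this says $NC^\dagger\ge n$, where $N$ is the size and $C^\dagger$ the coverage coefficient. We count labels by effective size. All our hard instances have $N=O(n)$ for the labeled data.

### 3.3 Reward Models and Performance Metric

**Definition 3.2.** A *reward model with memory* $\ell\in\{1,2,\dots,\infty\}$ is a uniformly bounded sequence $\hat r=(\hat r_t)$, where $\hat r_t$ is a function of the last $\ell$ state-action pairs up to time $t$. Markov models have $\ell=1$.

Let $\widehat V^\pi(s)=\mathbb E_\pi[\sum_t\gamma^t\hat r_t\mid s_0=s]$. We model unlimited unlabeled data by a planner that maximizes $\widehat V^\pi(s)$ under the true dynamics, over history-dependent policies. The performance of $\hat r$ is
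$$\mathrm{SubOpt}(\hat r)=\max_s\ \sup\{V^*(s)-V^\pi(s):\pi\text{ maximizes }\widehat V^\pi(s)\}.$$

A *learner* is any randomized map from data to reward models. It knows the states, the actions, $\phi$ and $\gamma$.

Let $\mathcal R_\ell(n_0)$ be the infimum of all $\varepsilon$ such that some learner with memory $\ell$ achieves $\mathrm{SubOpt}(\hat r)\le\varepsilon$ with probability at least $9/10$, on every instance where $\mathcal D_0$ has effective size at least $n_0$. Define $\mathcal R^{\rm lin}_\ell(n_0,n_1)$ in the same way over linear MDPs, where the learner also receives $\mathcal D_1$ of effective size at least $n_1$.

## 4 Data Sharing with Reward Memory

The rates are expressed through
$$q=\max\Big\{1,\ \frac{k\min\{\ell,H\}}{H}\Big\}\in[1,k],\qquad F(\ell)=\sqrt{k/q}\,\log_2(4q).$$
In particular $F(1)=2\sqrt k$, and $F(\ell)=\log_2(4k)$ for $\ell\ge H$.

### 4.1 Block Data Sharing

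Let $\Phi$ have rows $\phi(s_\tau,a_\tau)^\top$ from $\mathcal D_0$. Put $\Lambda=I+\Phi^\top\Phi$ and $\hat\theta=\Lambda^{-1}\sum_\tau\phi(s_\tau,a_\tau)r_\tau$.

**Lemma 4.1.** Let $\alpha=2\sqrt d+\sqrt{\ln(1/\delta)}$. With probability at least $1-\delta$, $\|\hat\theta-\theta^\star\|_\Lambda\le\alpha$.

*Proof.* If $\zeta$ is the vector of label noise, then $\|\hat\theta-\theta^\star\|_\Lambda\le\|\theta^\star\|+\|\Lambda^{-1/2}\Phi^\top\zeta\|$. Apply Lemma D.1 with $\sigma=1/2$. The matrix $\Lambda^{-1/2}\Phi^\top$ has operator norm at most $1$ and Frobenius norm at most $\sqrt d$. ∎

> **Algorithm 1 (BDS).** Input: $\mathcal D_0$, memory $\ell$, confidence $\delta$.
>
> 1. Let $L$ be the largest power of two at most $\min\{\ell,H\}$.
> 2. For $t\in[iL,(i+1)L)$, let $U_t=\sum_{j=iL}^t\gamma^{j-t}\phi_j$.
> 3. Return $\hat r_t=\phi_t^\top\hat\theta-\alpha\big(\|U_t\|_{\Lambda^{-1}}-\|U_t-\phi_t\|_{\Lambda^{-1}}\big)$.

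For $\ell=1$ this is the pointwise estimator of PDS without its clipping at zero. In general the penalties telescope. With $\Psi_i=\sum_{t=iL}^{(i+1)L-1}\gamma^t\phi_t$,
$$\sum_t\gamma^t\hat r_t=\sum_i\big(\Psi_i^\top\hat\theta-\alpha\|\Psi_i\|_{\Lambda^{-1}}\big).\tag{1}$$
The next lemma quantifies the cancellation inside the blocks. It needs no mixing assumption.

**Lemma 4.2.** If $\mathcal D_0$ has effective size at least $n_0$, then from every start state
$$\sum_i\mathbb E_{\pi^*}\|\Psi_i\|_{\Lambda^{-1}}\le\frac{2HF(\ell)}{\sqrt{n_0}}.$$

*Proof.* See Appendix A. ∎

### 4.2 Theoretical Analysis

**Theorem 4.3 (Performance of BDS).** Suppose $\mathcal D_0$ has effective size at least $n_0$. With probability at least $1-\delta$, for all $s$ and $\eta\ge0$, every policy with $\widehat V^\pi(s)\ge\widehat V^{\pi^*}(s)-\eta$ satisfies
$$V^*(s)-V^\pi(s)\le\frac{4\alpha HF(\ell)}{\sqrt{n_0}}+\eta.$$

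*Proof.* See Appendix A. ∎

The event in the theorem concerns only the labels. One reward model therefore serves every transition kernel whose optimal policy is covered.

**Theorem 4.4 (Minimax rate).** There are absolute constants $c,C>0$ such that for all $d\ge10^6$, $\gamma\in[1/2,1)$, $n_0\ge d$ and $\ell\in\{1,2,\dots,\infty\}$,
$$c\,H\min\Big\{1,F(\ell)\sqrt{\tfrac d{n_0}}\Big\}\ \le\ \mathcal R_\ell(n_0)\ \le\ C\,H\min\Big\{1,F(\ell)\sqrt{\tfrac d{n_0}}\Big\}.$$

*Proof.* The upper bound follows from Theorem 4.3 and $\mathrm{SubOpt}\le H$. The lower bound is proved in Appendix B. ∎

**Corollary 4.5.** For $d\ge10^6$ and $\varepsilon<cH$, the effective number of labels needed for accuracy $\varepsilon$ is of order $dH^2/\varepsilon^2$ times the following factor.

| Memory | Factor |
|---|---|
| $\ell\le H/k$, including Markov models | $k$ |
| $H/k\le\ell\le H$ | $(H/\ell)\log^2(4k\ell/H)$ |
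| $\ell\ge H$, including full histories | $\log^2(4k)$ |

For comparison, a learner that knows the dynamics can maximize $\hat\theta^\top\psi^\pi-\alpha\|\psi^\pi\|_{\Lambda^{-1}}$, where $\psi^\pi=\mathbb E_\pi\sum_t\gamma^t\phi_t$. This is policy-level pessimism. Its error is at most $2\alpha\|\psi^{\pi^*}\|_{\Lambda^{-1}}\le2\alpha H/\sqrt{n_0}$, which corresponds to the factor $1$.

**Does linear transition structure rescue Markov rewards?** In a linear MDP the labeled transitions also carry information about the dynamics, and a learner might use it to soften its penalty. The next theorem shows that this does not improve the Markov rate.

**Theorem 4.6 (Linear MDPs).** There is an absolute constant $c>0$ such that for all $1\le\ell\le k/32$, $n_0\ge d$ and $n_1\ge0$,
$$\mathcal R^{\rm lin}_\ell(n_0,n_1)\ge cH\min\Big\{1,\ \sqrt{\frac{dk}{\ell n_0}},\ H\sqrt{\frac d{n_0+n_1}}\Big\}.$$

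*Proof.* See Appendix C. ∎

This is the second lower bound announced in the introduction. Its third term is inactive while $n_0+n_1\le n_0\ell H^2/k$, and in particular while $n_0+n_1\le Hn_0$. In that range, for $k\ge32$, the Markov rate in linear MDPs is exactly of order $H\min\{1,\sqrt{dk/n_0}\}$.

The pointwise penalty of PDS is thus optimal among Markov models, while BDS needs fewer labels by a factor of order $k/\log^2k$. When $d\ge H$, the upper and lower bounds in this range agree up to a factor $O(\log 4\ell)$ for every $\ell\le H/32$.

## 5 Conclusion

Passing labels through a reward model costs a factor $\min\{d,H\}$ without memory, and the square of its logarithm with memory. Penalizing blocks of steps is optimal at every memory length.

The results are statistical. We do not bound the planning error $\eta$ for a finite unlabeled dataset, or the cost of planning with a history-dependent reward. The lower bounds use exponentially many actions and steps with a single available action. Within linear MDPs, the necessity of the logarithm and the exact rate for intermediate memory when $d<H$ remain open.

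## A Proof of Theorem 4.3

**Proof of Lemma 4.2.** Run $\pi^*$ and put $x_t=\sqrt{n_0}\,\Lambda^{-1/2}\phi_t$. Coverage from the state $s_t$ and the Markov property give
$$\mathbb E\Big[\sum_{j\ge0}\gamma^jx_{t+j}x_{t+j}^\top\ \Big|\ s_0,\dots,s_t\Big]\preceq HI.\tag{2}$$
Taking the trace gives $\sum_t\gamma^t\mathbb E\|x_t\|^2\le Hd$. Since $\pi^*$ is deterministic, the term $j=0$ gives $\|x_t\|^2\le H$. Hence $\sum_t\gamma^t\mathbb E\|x_t\|^2\le Hk$.

For any block length $L\le H$, define
$$Y_i=\sum_{t=iL}^{(i+1)L-1}\gamma^tx_t,\qquad B_L^2=H^{-2}\sum_i\gamma^{-iL}\,\mathbb E\|Y_i\|^2 .$$
By Cauchy–Schwarz, $\|Y_i\|^2\le L\gamma^{iL}\sum_t\gamma^t\|x_t\|^2$, where the sum is over the block. So
$$B_L^2\le Lk/H.\tag{3}$$
Since $1-\gamma^L\ge1-e^{-L/H}\ge L/(2H)$, Cauchy–Schwarz also gives
$$\sum_i\mathbb E\|Y_i\|\le\sqrt{2H/L}\;HB_L.\tag{4}$$
If $2L\le H$, the same argument on the even blocks gives $\sum_i\mathbb E\|Y_{2i}\|\le\sqrt{H/L}\,HB_L$.

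We now double the block length. For a unit vector $u$, (2) and Cauchy–Schwarz give
$$\big|\mathbb E[\langle u,Y_i\rangle\mid s_0,\dots,s_{iL}]\big|\le\gamma^{iL}\sqrt{LH}.$$
The vector $Y_{2i}$ is determined by $s_0,\dots,s_{(2i+1)L}$, so $\mathbb E\langle Y_{2i},Y_{2i+1}\rangle\le\gamma^{2iL}\sqrt{LH}\,\mathbb E\|Y_{2i}\|$. Expanding $\|Y_{2i}+Y_{2i+1}\|^2$, we get for $2L\le H$ that
$$B_{2L}^2\le B_L^2+2H^{-2}\sqrt{LH}\sum_i\mathbb E\|Y_{2i}\|\le B_L^2+2B_L .$$
Therefore $B_{2L}\le B_L+1$.

Take $L$ as in Algorithm 1 and put $\rho=Lk/H$.

- If $\rho\le1$, then $q\le2$. By (3) and (4), $\sum_i\mathbb E\|Y_i\|\le H\sqrt{2k}\le2HF(\ell)$.
- If $\rho>1$, then $q/2<\rho\le q$. Let $L_0$ be the largest power of two at most $H/k$. Then $B_{L_0}\le1$ and $L/L_0<2\rho$, so doubling gives $B_L\le\log_2(4q)$. Also $\sqrt{2H/L}\le2\sqrt{k/q}$. Now (4) gives the same bound.

Finally, $\|\Psi_i\|_{\Lambda^{-1}}=\|Y_i\|/\sqrt{n_0}$. ∎

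**Proof of the theorem.** On the event of Lemma 4.1, (1) shows that every policy satisfies
$$V^\pi(s)-2\alpha\sum_i\mathbb E_\pi\|\Psi_i\|_{\Lambda^{-1}}\le\widehat V^\pi(s)\le V^\pi(s).$$
Use the right inequality for $\pi$, and the left inequality with Lemma 4.2 for $\pi^*$. ∎

## B Proof of Theorem 4.4

The agent repeatedly chooses among many tickets. One ticket starts a profitable random ride. Many others are decoys, which start unprofitable deterministic rides. We show that any reward model is likely to rate some decoy at least as high as the good ticket.

Here and in Appendix C we build features of norm at most $2$ and parameters of norm at most $\sqrt d/2$. Halving the features, doubling the parameters and padding with zeros gives the normalization of Section 3. All labels are Bernoulli.

### B.1 The instances

Let $m$, $J$ and $K$ be the largest powers of two at most $d-1$, $\max\{1,k/(2q)\}$ and $\max\{1,q^{1/3}/100\}$, respectively. Put $g=m/K$, $\lambda=\lceil H/(JK)\rceil$ and $h_p=\sum_{i=1}^p1/i$. These choices give
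$$m\ge d/2,\qquad JK\le k/2,\qquad K^3\le2\cdot10^{-6}m,\qquad H\le JK\lambda\le2H.$$
If $J\ge2$, then also $J\ell\le H$. Since $J\ge k/(4q)$ and $h_K\ge\max\{1,\ln K\}$, we have $\sqrt J\,h_K\ge c'F(\ell)$ for an absolute constant $c'>0$. Set
$$\epsilon=\min\Big\{\frac1{4h_K},\ \frac1{200}\sqrt{\frac{Jm}{n_0}}\Big\},\qquad\Delta=\frac{\epsilon}{\sqrt J}.$$

Split $[m]$ into $K$ groups of size $g$. For $a\in\{\pm1\}^m$, let $a^{(i)}$ equal $a$ on group $i$ and zero elsewhere. For $z\in\{\pm1\}^K$ and $p\le K$, define
$$\xi_p(a,z)=\frac{\sqrt J}{g}\sum_{i\le p}\frac{z_i\,a^{(i)}}{p-i+1}.$$
Then $\|\xi_p\|^2\le2JK/m\le2$.

**States and features.** Features lie in $\mathbb R\times\mathbb R^m$. Call the feature $(\frac12,0)$ *neutral*. An *idle* state has a single, neutral action.

The process runs through $J$ rounds, with $\ell$ idle steps between consecutive rounds, and then enters an absorbing idle state. Until then every state records the time, and idle states record nothing else. A round consists of one ticket step followed by $K$ phases of $\lambda$ steps each.

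- At the ticket step, the agent passes or picks a ticket $a\in\{\pm1\}^m$. These actions are neutral.
- While riding in phase $p$, the state shows $a$ and signs $z_1,\dots,z_p$. The agent may quit, which is neutral, or continue, which has feature $(\frac12+\frac\epsilon2h_p,\ \xi_p(a,z))$.
- After passing or quitting, the agent is idle for the rest of the round.

A separate probe state has actions with features $(1,0)$ and $(\frac12,\pm e_j)$ for $j\in[m]$. They all lead to the absorbing state. The dataset contains each of the $2m$ actions $(\frac12,\pm e_j)$ exactly $\lceil22n_0/m\rceil\le23n_0/m$ times.

**Hidden parameters.** Draw $v,a^*\in\{\pm1\}^m$ and a function $Z:\{\pm1\}^m\to\{\pm1\}^K$ uniformly and independently. Set $\theta^\star=(1,\Delta v)$, so that $\|\theta^\star\|^2\le1+m/16\le d/4$. Since $|\Delta\langle v,\xi_p\rangle|\le\epsilon h_p\le1/4$, all rewards lie in $[0,1]$.

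Fix $\chi_1,\dots,\chi_J\in\{\pm1\}^m$ whose restrictions to each group are mutually orthogonal. Rows of a Hadamard matrix provide these, since $J\le g$. The dynamics in round $\nu$ are as follows.

- The *good ticket* $a_\nu$ is the coordinatewise product of $a^*$ and $\chi_\nu$. On its ride, each $z_p$ is drawn uniformly when phase $p$ begins.
- A ticket $a\ne a_\nu$ is a *decoy* if $Z_i(a)\langle a^{(i)},v\rangle\le-g/2$ for all $i$. Its ride has $z=Z(a)$.
- Any other ticket acts as a pass. From a ride state that these rules never reach, both actions end the ride.

Define the *gain* of a step as its discounted reward in excess of $1/2$. Continuing on a decoy ride has gain at most $0$. Continuing throughout the good ride has expected excess reward $\epsilon h_p/2$ per step in phase $p$.

All rounds end by time $4H$. Moreover $\gamma^H\ge1/4$ and $\sum_{p\le K}h_p\ge Kh_K/2$. So, from the initial state, the optimal expected gain in each round is at least
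$$4^{-5}\lambda K\epsilon h_K.\tag{5}$$
We take $\pi^*$ to be a deterministic optimal policy that picks the good ticket and quits at every decoy state.

### B.2 Coverage

From any start state, the second component of the feature under $\pi^*$ is nonzero only at the first step or during good rides. Fix a unit vector $u\in\mathbb R^m$ and let $c_{\nu i}=\langle u,a_\nu^{(i)}\rangle/\sqrt g$. The vectors $a_\nu^{(i)}/\sqrt g$ are orthonormal, so $\sum_{\nu,i}c_{\nu i}^2\le1$.

Consider the good ride of round $\nu$ from phase $p_0$ onward, with $z_1,\dots,z_{p_0}$ fixed. Then
$$\sum_{p\ge p_0}\mathbb E\langle u,\xi_p\rangle^2=\frac Jg\sum_{p\ge p_0}\Big[\Big(\sum_{i\le p_0}\frac{z_ic_{\nu i}}{p-i+1}\Big)^2+\sum_{p_0<i\le p}\frac{c_{\nu i}^2}{(p-i+1)^2}\Big]\le\frac{\pi^2J}g\sum_ic_{\nu i}^2 .$$
For the first term we used Lemma D.2 with indices $p-p_0$ and $p_0-i$. For the second we used $\sum_j j^{-2}\le\pi^2$.

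Each phase lasts $\lambda$ steps, and $\lambda J/g\le2H/m$. Quitting and discounting only reduce the total. Adding all rounds and the first step gives at most $2\pi^2H/m+2JK/m\le22H/m$. Therefore
$$\Sigma_s\preceq2\,\mathrm{diag}\big(1,\tfrac{22}mI\big)\quad\text{for every }s.$$
The Gram matrix of the data dominates $n_0\,\mathrm{diag}(11,\frac{44}mI)$, so the effective size is at least $n_0$.

### B.3 The labels say little about $v$

The sign $v_j$ affects at most $46n_0/m$ labels, and different signs affect different labels. By Lemma D.3, the two possible laws of these labels have KL divergence at most $46\cdot22/200^2$, and hence total variation distance at most $1/8$. The posterior of $v_j$ is therefore at expected total variation distance at most $1/16$ from uniform.

Given the labels, couple each $-v_j$ maximally with a uniform sign $\tilde v_j$, independently over $j$. Then $\tilde v$ is uniform and independent of $(\hat r,Z)$. The events $\{\tilde v_j\ne-v_j\}$ are independent, each with probability at most $1/16$. By Hoeffding's inequality, except with probability $Ke^{-g/128}<0.01$,
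$$\tilde v\text{ and }-v\text{ differ in at most }g/8\text{ coordinates of every group.}\tag{6}$$

### B.4 Some decoy looks as good as the good ticket

No window of $\ell$ steps meets two rounds. The return under $\hat r$ is therefore a sum of one term per round, and the rounds can be optimized separately.

Fix a round $\nu$. Let $f(a,z)$ be the largest value of its term along the ride with ticket $a$ and signs $z$, over all quitting times including never. This function depends only on $\hat r$. Let $z(a)$ maximize $f(a,\cdot)$, and let $W$ consist of $2^{m-2}$ tickets with the largest values of $f(a,z(a))$.

The good ticket is uniform and independent of $\hat r$, so $a_\nu\notin W$ with probability $3/4$.

Let $W'=\{a\in W:Z(a)=z(a)\}$. Since $Z$ is independent of $\hat r$, the size of $W'$ is binomial with mean $2^{m-2-K}$. By Chebyshev's inequality it is at least half its mean, except with probability $2^{K+4-m}<0.01$. The map $a\mapsto\sum_iz_i(a)a^{(i)}$ is at most $2^K$-to-one. So the image $S$ of $W'$ then has density at least $2^{-2K-3}$ in the cube.

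The set $S$ is independent of $\tilde v$. By Lemma D.4, the expected Hamming distance from $\tilde v$ to such a set is at most $\sqrt{2mK}$. By Markov's inequality, the distance exceeds $g/8$ with probability at most $8\sqrt{2K^3/m}<0.02$.

With probability more than $1/2$, all these events and (6) hold together. Then some point of $S$ differs from $-v$ in at most $g/4$ coordinates of every group. The corresponding ticket $a\in W'$ satisfies $Z_i(a)\langle a^{(i)},v\rangle\le-g/2$ for all $i$, and $a\ne a_\nu$. So $a$ is a decoy.

Under $\hat r$, this decoy has value exactly $f(a,z(a))$. The good ticket has value at most $f(a_\nu,z(a_\nu))$, which is no larger because $a\in W$ and $a_\nu\notin W$. Hence some $\hat r$-optimal strategy for this round avoids the good ticket. We then call the round *missed*.

### B.5 Completing the proof

The expected fraction of missed rounds is at least $1/2$. So with probability at least $1/3$, at least $J/4$ rounds are missed.

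Consider an $\hat r$-optimal policy that avoids the good ticket in every missed round. Its true gain is at most $0$ in those rounds, and at most optimal in the others. By (5),
$$\mathrm{SubOpt}(\hat r)\ge4^{-6}H\epsilon h_K=4^{-6}H\min\Big\{\frac14,\ \frac{h_K}{200}\sqrt{\frac{Jm}{n_0}}\Big\}.$$
This holds with probability at least $1/3$ on average over $(v,a^*,Z)$, and hence for some fixed instance. The bounds $m\ge d/2$ and $\sqrt Jh_K\ge c'F(\ell)$ finish the proof. ∎

## C Proof of Theorem 4.6

Here an action has two parts, $x$ and $b$. A small effect on the transitions determines the best $x$. The best $b$ depends on the best $x$ in several contexts, but the reward model sees only one context at a time.

### C.1 The instances

Let $m$ and $J$ be the largest powers of two at most $d/4$ and $k/(16\ell)$. Then $2\le J\le m/2$, $Jm\ge dk/(256\ell)$, and $T:=2\ell J\le k/8$. With $n=n_0+n_1$, set
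$$\epsilon=\frac1{200}\min\Big\{1,\sqrt{\frac{Jm}{n_0}},H\sqrt{\frac mn}\Big\},\qquad\Delta=\frac\epsilon{\sqrt J},\qquad\kappa=\frac{6\epsilon}{\gamma H}.$$
Assign to each $j\in[m]$ a nonconstant column $\chi_j\in\{\pm1\}^J$ of the Sylvester–Hadamard matrix, using each column at most $2m/J$ times.

The hidden parameter $y$ consists of independent pairs $(y_j^+,y_j^-)$, each uniform on $\{(0,0),(1,0),(0,1)\}$. Put $v_j=y_j^++y_j^-\in\{0,1\}$ and $w=2y-\mathbf 1\in\{\pm1\}^{2m}$. For $i\in[J]$, let $y[i]=(y_j^{\chi_j(i)})_{j}\in\{0,1\}^m$.

The states are a cycle of length $T$, two absorbing states $\top$ and $\bot$, and a probe state. The cycle consists of $J$ contexts. Each context has $\ell$ decision states followed by $\ell$ forced states.

Features have the form $(e,\psi,\xi)\in\mathbb R^{T+3}\times\mathbb R^{2m}\times\mathbb R^m$, where $e$ is the indicator of the state. The total dimension is at most $d$.

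- Every state except the probe has an *idle* action with $\psi=\xi=0$. This is the only action at forced and absorbing states.
- A decision state in context $i$ also has actions $(x,b)\in\{0,1\}^m\times\{0,1\}^m$, with
$$\psi=\frac1m\sum_j(2x_j-1)\,e_{j,\chi_j(i)},\qquad\xi=\frac{\sqrt J}m(b-2x).$$
- The probe state has $6m$ *probes*, in which $(\psi,\xi)$ ranges over the signed coordinate vectors. It also has one action with the same feature, reward and transition as $\top$.

The reward is $1$ at $\top$, $0$ at $\bot$, and $\frac12+\Delta\langle2v-\mathbf 1,\xi\rangle$ on the cycle and at probes.

A cycle state moves to its successor with probability $1-\kappa$, and to $\top$ or $\bot$ with probabilities $\frac\kappa2(1\pm\langle w,\psi\rangle)$. A probe moves to $\top$ or $\bot$ with probabilities $\frac12(1\pm\kappa\langle w,\psi\rangle)$.

These rewards and transitions are linear in the feature. They are valid because $|\langle w,\psi\rangle|\le1$ and $|\Delta\langle2v-\mathbf 1,\xi\rangle|\le2\epsilon$. We have $\|\phi\|\le2$ and $\|\theta^\star\|^2\le T+3+m\Delta^2\le d/4$. For $\|V\|_\infty\le1$, we have $\|\sum_sV(s)\mu(s)\|^2\le T+3+2m\kappa^2\le d/4$. If $d\ge H^2$, then also $\sum_s\|\mu(s)\|\le T+3+\kappa\sqrt d\le\sqrt d/2$.

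### C.2 The optimal policy and coverage

Write $|\cdot|$ for the $\ell_1$ norm. Since $V^*(\top)=H$ and $V^*(\bot)=0$, at a decision state of context $i$,
$$Q^*(s,(x,b))-Q^*(s,\text{idle})=\frac\epsilon m\sum_j(2v_j-1)(b_j-2x_j)+3\epsilon\Big(1-\frac{2|x-y[i]|}m\Big).$$
Changing a coordinate of $x$ away from $y[i]$ costs $6\epsilon/m$ and gains at most $2\epsilon/m$. So the maximizer is $(x,b)=(y[i],v)$, and the maximum is at least $2\epsilon$. Assigning $b=0$ to the idle action, every action satisfies
$$V^*(s)-Q^*(s,a)\ge\epsilon|b-v|/m.\tag{7}$$
At the probe state, $\pi^*$ takes the action that copies $\top$.

The optimal action in context $i$ has $\xi_j=-\frac{\sqrt J}m\chi_j(i)(y_j^+-y_j^-)$. Call this vector $\xi(i)$. Distinct Hadamard columns are orthogonal, and each is used at most $2m/J$ times. Hence
$$\frac1J\sum_i\xi(i)\xi(i)^\top\preceq\frac J{m^2}\cdot\frac{2m}J\,I=\frac2mI .$$
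Also $\|\psi\|^2=1/m$ for these actions.

From any start, each cycle state has normalized discounted occupancy at most $(1-\gamma)/(1-\gamma^T)\le2/T$. Thus the decision states of each context have total occupancy at most $1/J$. We now use $\phi\phi^\top\preceq3\,\mathrm{diag}(ee^\top,\psi\psi^\top,\xi\xi^\top)$. It shows that $\Sigma_s$ is dominated by the diagonal matrix with entries

- $6/T$ on the cycle coordinates,
- $3$ on $\top$ and $\bot$, and $0$ on the probe coordinate,
- $6/m$ on the last $3m$ coordinates.

To obtain effective size $n'\in\{n_0,n_1\}$, sample the idle action $\lceil6n'/T\rceil$ times at each cycle state and $\lceil3n'\rceil$ times at each absorbing state. Sample each probe $\lceil3n'/m\rceil$ times. The Gram matrix is diagonal and dominates $n'\Sigma_s$. Since $n_0\ge4m$, each probe has at most $4n_0/m$ labels and at most $4n/m$ transitions in total.

### C.3 What the planner can use

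Start at the first decision state of a context, and cut time into periods of $2\ell$ steps. The process is on the cycle at time $t$ with probability $(1-\kappa)^t$, whatever the actions. A deterministic policy is therefore a sequence of *plans*, each listing the $\ell$ decisions to make in one period while still on the cycle.

Charge $\gamma^t\hat r_t$ to the period containing the last time $t'\le t$ spent on the cycle. Because of the forced states, the window of $\hat r_t$ contains no decision from any other period. The expected total charged to a period with context $i$ thus depends only on $\hat r$, the plan for that period, and $y[i]$.

In each period, choose the first maximizing plan in a fixed order. The resulting policy maximizes $\widehat V$. Its choice $b_t$ at a decision time $t$ in context $i$ is a function of $\hat r$ and $y[i]$ alone.

### C.4 Completing the proof

Fix such a time $t$, a coordinate $j$, and all hidden pairs except the $j$th. Compare the value $(0,0)$ of the $j$th pair with the value in which $y_j^{-\chi_j(i)}=1$. These two instances have the same $y[i]$ but different $v_j$.

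Their data laws differ only in the labels of two probes and the transitions of two probes. By Lemma D.3 and $\kappa/2\le6\epsilon/H$, the KL divergence is at most
$$\frac{8n_0}m\cdot22\Delta^2+\frac{8n}m\cdot22\Big(\frac\kappa2\Big)^2\le\frac{176\cdot37}{200^2}<\frac12 .$$
So the total variation distance is at most $1/2$, and the probabilities of $b_{t,j}\ne v_j$ under the two instances sum to at least $1/2$. Each of the two values has prior probability $1/3$. Hence $\mathbb E|b_t-v|\ge m/6$.

Let $\omega_t=\gamma^t(1-\kappa)^t$, and let $\Omega$ be the sum of $\omega_t$ over decision times. Decisions fill the first half of each period, so
$$\Omega\ge\frac1{2(1-\gamma+\gamma\kappa)}=\frac H{2(1+6\epsilon)}\ge\frac H4 .$$
The suboptimality of a policy is its expected discounted sum of gaps $V^*-Q^*$. By (7),
$$\mathrm{SubOpt}(\hat r)\ge G:=\sum_{t\text{ decision}}\omega_t\,\epsilon\,|b_t-v|/m .$$
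We have $0\le G\le\epsilon\Omega$ and $\mathbb EG\ge\epsilon\Omega/6$. Thus $G\ge\epsilon\Omega/24\ge\epsilon H/96$ with probability at least $1/8>1/10$. The same holds for some fixed $y$. Substituting $\epsilon$, $Jm\ge dk/(256\ell)$ and $m\ge d/8$ finishes the proof. ∎

## D Technical Lemmas

**Lemma D.1 (Hsu et al., 2012).** Suppose $\mathbb Ee^{\langle u,\zeta\rangle}\le e^{\sigma^2\|u\|^2/2}$ for all $u$, and let $A$ be a fixed matrix. With probability at least $1-\delta$,
$$\|A\zeta\|\le\sigma\big(\|A\|_F+\|A\|_{\rm op}\sqrt{2\ln(1/\delta)}\big).$$

**Lemma D.2 (Hilbert's inequality; Hardy et al., 1934, Chapter IX).** The matrix $\big(1/(i+j+1)\big)_{i,j\ge0}$ has operator norm at most $\pi$ on $\ell_2$.

**Lemma D.3.** For $|x|\le1/4$, $\mathrm{KL}\big(\mathrm{Ber}(\frac12+x)\,\|\,\mathrm{Ber}(\frac12-x)\big)\le22x^2$. For any two laws, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.

*Proof.* The KL divergence is at most the $\chi^2$ divergence, which equals $4x^2/(\frac14-x^2)$. The second claim is Pinsker's inequality. ∎

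**Lemma D.4.** If $S\subseteq\{\pm1\}^m$ has density $\beta>0$, then the expected Hamming distance $M$ from a uniform point to $S$ satisfies $M\le\sqrt{(m/2)\ln(1/\beta)}$.

*Proof.* The distance changes by at most $1$ when one coordinate changes, and it vanishes on $S$. McDiarmid's inequality gives $\beta\le e^{-2M^2/m}$. ∎
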